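# Learning with $k$-wise Independent Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning bounds for ridge regression with random features assume that the features are drawn independently. We determine how much of this independence is needed. Pairwise independence is enough for $O(1/\sqrt n)$ expected error with $\sqrt n$ features. For fast rates under plain sampling, 4-wise independence is enough and 3-wise independence is not. For features compatible with the data distribution, no constant order of independence suffices in general. Where $M$ independent features achieve squared approximation error $M^{-1/\alpha}$, with $\alpha<1$, the worst case error of $k$-wise independent features is $M^{-1/\alpha+\Theta((1-\alpha)^{k/2}/k)}$. Consequently, the order of independence needed for optimal learning has a sharp threshold at $2\log\log n/\log\frac1{1-\alpha}$.

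## 1 Introduction

Kernel methods estimate a function from $n$ noisy examples with optimal accuracy, but their cost grows quickly with $n$. Random features [2] reduce this cost by fitting a model

$$f(x)=\sum_{i=1}^M w_i\,\psi(x,\omega_i),\tag{1}$$

in which the parameters $\omega_i$ are sampled and only the coefficients are learned. Rudi and Rosasco [1] proved that about $\sqrt n\log n$ features preserve the $O(1/\sqrt n)$ error of kernel ridge regression. They also gave feature counts for faster rates, and showed that these counts drop when the features are compatible with the data distribution. Their analysis has since been refined and extended [6, 7, 8, 9, 10].

In all these results the $\omega_i$ are mutually independent. In practice they often are not. They may be regenerated from a short seed [14], produced by a structured transform [11, 13], or taken from a low discrepancy sequence [12]. Particular constructions have been analyzed one at a time. We ask instead which learning guarantees follow from the sole fact that any $k$ of the features are independent. This question is classical for hashing [16] and sketching [17], but to our knowledge it has not been asked for the generalization properties of random features.

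The three main theorems of [1] turn out to have three different answers. The table gives the least $k$ for which every $k$-wise independent sample attains the optimal rate in expectation, with the number of features of [1] up to logarithms. The exponents $r,\gamma,\alpha$ are recalled in Section 3.

| Regime | Independence needed |
|---|---|
| Basic rate $1/\sqrt n$ | $2$ |
| Fast rates, plain sampling ($\alpha=1$, $r>1/2$, $\gamma<1$) | $4$ |
| Compatible features ($\alpha<1$, $r=1/2$) | $(2+o(1))\log\log n\,/\log\frac1{1-\alpha}$ |

The last line is our main result. Its upper bound is exponentially smaller than the independence required by the operator inequality on which the analysis of [1] rests. Its lower bound holds for one fixed kernel and target, and for every model of the form (1), however the coefficients are chosen.

Section 2 introduces the setting, and Section 3 states and discusses the results. All proofs are in the appendices.

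## 2 Learning with dependent random features

**Ridge regression with random features.** Let $(x_i,y_i)_{i=1}^n$ be independent with law $\rho$ on $X\times\mathbb R$, where $X$ is separable, and let $\mathcal E(f)=\int(f(x)-y)^2d\rho$. Given a probability space $(\Omega,\pi)$, consider the kernel

$$K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega)$$

and its reproducing kernel Hilbert space $\mathcal H$. With $\phi_M(x)=M^{-1/2}(\psi(x,\omega_i))_{i\le M}$, the estimator is $\widehat f_{\lambda,M}=\phi_M(\cdot)^\top\widehat w$, where

$$\widehat w=\operatorname*{argmin}_{w\in\mathbb R^M}\ \frac1n\sum_{i=1}^n(\phi_M(x_i)^\top w-y_i)^2+\lambda|w|^2 .$$

We call the triple $(\psi,\pi,\rho)$ a *problem*.

**Limited independence.** The features are *$k$-wise independent* if each $\omega_i$ has law $\pi$ and any $k$ of them are independent. They are always independent of the data.

**Example 1 (Features from a short seed).** Suppose that $\pi$ is the image of the uniform measure on $[0,1)^d$ under a map $T$, as it is for random Fourier features. In the spirit of Joffe [15], draw $V_0,\dots,V_{k-1}$ independently and uniformly from $[0,1)^d$ and set

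$$\omega_i=T\big(V_0+iV_1+\dots+i^{k-1}V_{k-1}\bmod 1\big).$$

The Vandermonde matrix of $k$ distinct indices is integral and nonsingular, so it preserves the uniform measure on the torus. These features are therefore $k$-wise independent. They are described by $kd$ real numbers rather than $Md$.

## 3 Main Results

We start with the basic rate, then consider fast rates, and finally compatible features.

### 3.1 $\sqrt n$ pairwise independent features give $O(1/\sqrt n)$ error

The basic assumptions are those of [1].

**Assumption 1.** The function $\psi$ is continuous and $|\psi|\le\kappa$, with $\kappa\ge1$. Almost surely $|y|\le b$. The risk has a minimizer $f_{\mathcal H}$ over $\mathcal H$.

**Theorem 1.** *Under Assumption 1, let $\lambda=n^{-1/2}$ and $n\ge n_0$. Any $M\ge\sqrt n$ pairwise independent features satisfy*

$$\mathbb E\,\mathcal E(\widehat f_{\lambda,M})-\mathcal E(f_{\mathcal H})\le \frac{c_1}{\sqrt n},$$

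*where $c_1$ and $n_0$ depend only on $\kappa$, $b$ and $\|f_{\mathcal H}\|_{\mathcal H}$.*

For independent features, the logarithm in the count of [1] was removed in [7]. The approximation step behind Theorem 1 is essentially Maurey's second moment argument [18], which involves only pairs of features. The refined results require more.

### 3.2 Refined Results: Fast rates and 4-wise independence

Let $L$ be the integral operator of $K$ on $L^2(X,\rho_X)$. Write $\|\cdot\|$ for the norm of this space, $\psi_\omega=\psi(\cdot,\omega)$ and $L_\lambda=L+\lambda I$. Define

$$\mathcal N(\lambda)=\operatorname{Tr}(L_\lambda^{-1}L),\qquad \mathcal F_\infty(\lambda)=\sup_\omega\|L_\lambda^{-1/2}\psi_\omega\|^2 .$$

We use the source, capacity and compatibility conditions of [1].

**Assumption 2.** There are $r\in[1/2,1]$ and $0<\gamma\le\alpha\le1$ such that $f_{\mathcal H}=L^rg$ with $\|g\|\le R$, and

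$$\mathcal N(\lambda)\le Q^2\lambda^{-\gamma},\qquad \mathcal F_\infty(\lambda)\le F\lambda^{-\alpha}\qquad\text{for all }\lambda>0.$$

Assumption 1 implies Assumption 2 with $r=1/2$ and $\gamma=\alpha=1$. The case $\alpha=1$, which we call plain sampling, places no further restriction on the features. Put

$$\lambda_n=n^{-\frac1{2r+\gamma}},\qquad \bar\alpha=(2-2r)\alpha+(2r-1)\gamma,\qquad M_n=n^{\frac{2r-1+\bar\alpha}{2r+\gamma}}.$$

By [1, Thm. 3], of the order of $M_n\log n$ independent features attain the rate $n^{-2r/(2r+\gamma)}$, which is minimax optimal [3]. From now on, $c_1$ and $n_0$ depend only on the constants in Assumptions 1 and 2. In particular they do not depend on the order of independence.

**Theorem 2.** *Let $s_0=0$ and $s_{j+1}=1+(1-\alpha)s_j$.*

*(i) Under Assumptions 1 and 2, let $\ell\ge1$, $M\ge2^\ell$ and $n\ge n_0$. Any $2\ell$-wise independent features satisfy*

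$$\mathbb E\,\mathcal E(\widehat f_{\lambda_n,M})-\mathcal E(f_{\mathcal H})\le c_1\Big[\Big(1+\frac{M_n}M\Big)n^{-\frac{2r}{2r+\gamma}}+M^{-1-(1-\bar\alpha)s_{\ell-1}}\Big].$$

*(ii) There is a problem satisfying both assumptions, for all $r,\gamma,\alpha$, with the following property. For each $M$, some 3-wise independent sample makes the expected excess risk of every estimator of the form (1) at least $1/(4M)$. Some 1-wise independent sample makes it at least $1/2$.*

Thus for $k=2$ and $k=3$ the number of features required is of the exact order $n^{2r/(2r+\gamma)}$. This is polynomially more than $M_n$ whenever $\bar\alpha<1$.

On the other hand, $M_n$ features suffice as soon as $s_{\ell-1}(2r-1+\bar\alpha)\ge1$, since then $M_n^{-s_{\ell-1}}\le\lambda_n$. For $\alpha=1$ this holds with $\ell=2$, which gives the second line of the table. For any $r>1/2$ it holds with some finite $\ell$, because $2r-1+\bar\alpha>\alpha$ and $s_j\to1/\alpha$. The remaining case is $r=1/2$ and $\alpha<1$.

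### 3.3 Refined Results: A $\log\log n$ threshold for compatible features

Here the target is only assumed to lie in $\mathcal H$, and $M_n=n^{\alpha/(1+\gamma)}$. The price of limited independence is measured by

$$\theta_k=\frac{(1-\alpha)^{k/2}}k .$$

**Theorem 3.** *Let $r=1/2$ and $0<\gamma\le\alpha<1$. There are positive constants $c_-,c_+,C_0$, depending only on $\alpha$ and $\gamma$, such that the following hold.*

*(i) Under Assumptions 1 and 2, let $k\ge2$, $M\ge(2k)^k$ and $n\ge n_0$. Any $k$-wise independent features satisfy*

$$\mathbb E\,\mathcal E(\widehat f_{\lambda_n,M})-\mathcal E(f_{\mathcal H})\le c_1\Big(n^{-\frac1{1+\gamma}}+M^{-\frac1\alpha+c_+\theta_k}\Big).$$

*(ii) There is a single problem satisfying both assumptions with the following property. For all $k\ge2$ and $M\ge C_0$ with $M^{c_-\theta_k}\ge(\log M)^{C_0}$, there are $k$-wise independent features such that, with probability at least $1/2$,*

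$$\inf_{f\in\operatorname{span}(\psi_{\omega_1},\dots,\psi_{\omega_M})}\mathcal E(f)-\mathcal E(f_{\mathcal H})\ \ge\ M^{-\frac1\alpha+c_-\theta_k}.$$

Every fixed $k$ therefore loses a power of $M$, and the lost exponent is determined up to a constant factor. It decays exponentially in $k$, which produces a sharp threshold.

**Corollary 1.** *In the setting of Theorem 3, let*

$$k_n=\frac{2\log\log n}{\log\frac1{1-\alpha}} .$$

*If $k\ge k_n$, any $M\ge M_n$ features that are $k$-wise independent attain expected excess risk $O(n^{-1/(1+\gamma)})$. If $k\le(1-\eta)k_n$ for a fixed $\eta\in(0,1)$, then even $M_n\exp((\log n)^{\eta/2})$ features can fail to attain this rate, for every estimator of the form (1).*

**Remark 1.** The upper bounds are in expectation, since the proof of Theorem 2(ii) shows that the exponential tails of [1] need not survive limited independence. The lower bound of Theorem 3 holds with constant probability, so the threshold is not caused by rare events. The lower bounds concern the worst $k$-wise independent sample. A particular construction, such as Example 1, may do better.

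**Comparison with spectral approximation.** The analyses in [1, 4, 5, 9, 10] rest on inequalities of the form

$$L_M+\lambda I\succeq\tfrac12(L+\lambda I),\qquad L_M=\frac1M\sum_{i=1}^M\psi_{\omega_i}\otimes\psi_{\omega_i}.\tag{2}$$

The moment method, used for sketches in [17], proves (2) under $O(\log n)$-wise independence with polylogarithmic oversampling. With such oversampling, independence of order $\log n/\log\log n$ is necessary for (2), by Proposition 2 below. Optimal prediction thus needs exponentially less independence than spectral approximation.

**Steps of the proof.** For the upper bounds, one group of features approximates the target, a second group corrects the sampling error of the first, and so on. After $\ell$ corrections the squared error is a sum of terms involving at most $2\ell$ features each. Every correction works at a much coarser scale than the previous one, so $\log\log n$ of them suffice. This scheme is related to the golfing argument of Gross [19], and closely to multilevel Monte Carlo approximation [20, 21], where a doubly logarithmic number of levels appears in [20].

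The lower bound is the main new construction. We build a random linear system, with many more equations than unknowns, that has a small solution although any $2\ell+1$ of its equations are exactly independent. The unknowns form $\ell$ groups of decreasing size. Each group replaces the residual of an equation by a combination of the residuals of other equations. After $\ell$ rounds, a residual has mean zero given any $\ell$ equations. It is then absorbed by further unknowns whose signs are hidden, in the manner of quiet planting [22]. The solution gives a function orthogonal to all the sampled features and correlated with the target.

## 4 Conclusion

The guarantees of [1] for plain sampling need at most 4-wise independence. The savings from compatible features need independence of order $\log\log n$, with an explicit leading constant.

Two finer questions remain open. We have not found the exact exponent in Theorem 3 for a fixed $k\ge4$. For $\alpha<1$ and $r>1/2$, we show that a constant order of independence suffices, but we identify the least one only when Theorem 2 gives the value 4.

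---

# Supplementary Materials

Appendix A proves the upper bounds and Appendix B the lower bounds. Appendix C proves the concentration inequality used in Appendix A, and shows how much independence (2) requires.

## A Proofs of the Upper Bounds

### A.1 Notation and operators

Enlarging $F$, we assume $F\ge\kappa^2$. In this appendix, $C$ denotes constants depending only on those in Assumptions 1 and 2. Write $\psi_i=\psi_{\omega_i}$ and $\|f\|_\mu^2=\langle f,L_\mu^{-1}f\rangle$.

Let $S_Mw=\phi_M(\cdot)^\top w$, so that $L_M=S_MS_M^*$. Put $C_M=S_M^*S_M$ and $\widehat C_M=\frac1n\sum_i\phi_M(x_i)\phi_M(x_i)^\top$. A further subscript $\lambda$ adds $\lambda I$ to an operator.

We use two facts from [1, Lemmas 1 and 2]. First, $L=\mathbb E\,\psi_\omega\otimes\psi_\omega$, so that $\|L\|\le\kappa^2$ and $\mathbb E\|\psi_\omega\|_\mu^2=\mathcal N(\mu)$. Second, for $\pi$-almost every $\omega$, the function $\psi_\omega$ lies in the $L^2$ closure of $\mathcal H$. Since $f_{\mathcal H}$ is the projection of $f_\rho=\mathbb E[y\mid x]$ on this closure, almost surely

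$$S_M^*f_\rho=S_M^*f_{\mathcal H},\qquad \mathcal E(S_Mw)-\mathcal E(f_{\mathcal H})=\|S_Mw-f_{\mathcal H}\|^2\quad\text{for all }w.\tag{3}$$

These statements involve only the marginal laws of the features.

A scalar, vector or operator valued function of $(\omega_1,\dots,\omega_M)$ has *order $d$* if it is a finite sum of bounded functions, each depending on at most $d$ of the $\omega_i$. Orders add under products. A function of order $k$ has the same expectation for $k$-wise independent features as for independent ones.

### A.2 Analytic result

For $\sigma\in[0,1/\alpha]$, let $s_0(\sigma)=\sigma$ and $s_{j+1}(\sigma)=1+(1-\alpha)s_j(\sigma)$. Then

$$s_j(\sigma)=\frac1\alpha-(1-\alpha)^j\Big(\frac1\alpha-\sigma\Big),\tag{4}$$

which is nondecreasing in $j$. Set $c_*=(2^{3+1/\alpha}F)^{1/\alpha}$.

**Lemma 1 (Successive corrections).** *Let $d\ge0$, $m\ge2^d$ and $\mu\ge c_*m^{-s_d(\sigma)}$. There are a number $\nu\ge\max(\mu,F^{1/\alpha}m^{-\sigma})$ and, for $f\in L^2$, a decomposition*

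$$f=\sum_{i=1}^m w_i\psi_i+e+f',$$

*in which $w,e,f'$ are obtained from $f$ by linear maps of order $d$. For fixed $f$ and independent features,*

$$\mathbb E\big[\mu m|w|^2+\|e\|^2+\nu\|f'\|_\nu^2\big]\le13\,\mu\|f\|_\mu^2 .$$

*Proof.* Choose disjoint sets $I_1,\dots,I_d\subset\{1,\dots,m\}$ of sizes $m_j=\lfloor m2^{-j}\rfloor\ge m2^{-j-1}$. Let $L^{(j)}=m_j^{-1}\sum_{i\in I_j}\psi_i\otimes\psi_i$. Define increasing scales

$$\mu_j=A\,2^{j/\alpha}m^{-s_{d+1-j}(\sigma)},\qquad 1\le j\le d+1,$$

where $A$ is fixed by $\mu_1=\mu$. The hypothesis on $\mu$ says that $A^\alpha\ge2^{2+1/\alpha}F$. Hence $\nu=\mu_{d+1}$ satisfies the stated inequality. Moreover, by the recursion for $s_j(\sigma)$,

$$\frac{F\mu_{j+1}^{1-\alpha}}{m_j}\le FA^{-\alpha}2^{1/\alpha}\mu_j\le\frac{\mu_j}4,\qquad 1\le j\le d.\tag{5}$$

Starting from $f_0=f$, let

$$h_j=L_{\mu_j}^{-1}f_{j-1},\qquad f_j=(L-L^{(j)})h_j .$$

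Then $f_{j-1}=L^{(j)}h_j+\mu_jh_j+f_j$. Summing over $j$ gives the decomposition, with

$$w_i=\frac{\langle\psi_i,h_j\rangle}{m_j}\quad(i\in I_j),\qquad e=\sum_{j=1}^d\mu_jh_j,\qquad f'=f_d,$$

and $w_i=0$ for unused indices. The map $f\mapsto h_j$ has order $j-1$, which proves the claim about orders.

Now let the features be independent, and put $u_j=\mathbb E\|f_{j-1}\|_{\mu_j}^2$ for $j\le d+1$. For $j\le d$ we have

$$u_j=\mathbb E\langle h_j,Lh_j\rangle+\mu_j\mathbb E\|h_j\|^2.$$

The group $I_j$ is independent of $h_j$. Bounding the variance of an average by the second moment of its terms gives

$$u_{j+1}\le\frac{\mathcal F_\infty(\mu_{j+1})}{m_j}\,\mathbb E\langle h_j,Lh_j\rangle\le\frac{F\mu_{j+1}^{-\alpha}}{m_j}\,u_j .$$

By (5), $\mu_ju_j\le4^{1-j}\mu u_1$. Since $\mu_j\ge\mu$, also $u_j\le4^{1-j}u_1$. Therefore

$$m\,\mathbb E|w|^2\le\sum_j2^{j+1}u_j\le8u_1,\qquad (\mathbb E\|e\|^2)^{1/2}\le\sum_j\sqrt{\mu_ju_j}\le2\sqrt{\mu u_1},$$

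and $\nu\,\mathbb E\|f'\|_\nu^2=\mu_{d+1}u_{d+1}\le\mu u_1$. Adding the three bounds proves the lemma. ∎

### A.3 Probabilistic estimates

The bias of the estimator is $B_M=\lambda L_{M,\lambda}^{-1}f_{\mathcal H}$. Let $\mathcal A_\sigma$ be the event that (2) holds with $F^{1/\alpha}M^{-\sigma}$ in place of $\lambda$. On this event, (2) also holds at every larger scale. The event $\mathcal A_0$ is sure, because $F^{1/\alpha}\ge\|L\|$.

**Lemma 2 (Bias).** *Let the features be $2\ell$-wise independent, with $\ell\ge1$ and $M\ge2^\ell$. For $\lambda>0$ and $\sigma\in[0,1/\alpha]$,*

$$\mathbb E\|B_M\|^2\le C\Big(\lambda^{2r}+\frac{\lambda^{1-\bar\alpha}}M+M^{-1-(1-\bar\alpha)s_{\ell-1}(\sigma)}+\mathbb P(\mathcal A_\sigma^c)\Big).$$

*Proof.* Let $D=\lambda L_{M,\lambda}^{-1}$ and $h=L_\lambda^{-1}f_{\mathcal H}$. Split the indices into two sets $J_1,J_2$, each of size at least $\lfloor M/2\rfloor\ge M/3$. Since $f_{\mathcal H}=L_{M,\lambda}h+(L-L_M)h$,

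$$B_M=\lambda h+Df^1+Df^2,\qquad f^a=\frac1M\sum_{i\in J_a}(L-\psi_i\otimes\psi_i)h .$$

We have $\|\lambda h\|\le R\lambda^r$, and always $\|B_M\|\le\|f_{\mathcal H}\|$. The two halves are treated in the same way, so it remains to bound $Df^1$ on $\mathcal A_\sigma$.

Decompose $f^1$ by Lemma 1, using the $m=|J_2|$ features of the other half, with

$$d=\ell-1,\qquad \mu=\max\big(\lambda,\ c_*(M/3)^{-s_{\ell-1}(\sigma)}\big).$$

We have $\|D\|\le1$ and $\|DS_M\|^2\le\lambda$. As $\nu\ge\lambda$, on $\mathcal A_\sigma$ we also have

$$D^2\preceq D\preceq\nu L_{M,\nu}^{-1}\preceq2\nu L_\nu^{-1}.$$

Using $\sum_iw_i\psi_i=S_M(\sqrt M\,w)$ and $\lambda M\le3\mu m$, we obtain

$$\mathbf 1_{\mathcal A_\sigma}\|Df^1\|^2\le9\big[\mu m|w|^2+\|e\|^2+\nu\|f'\|_\nu^2\big].$$

Since $f^1$ has order one, the right side has order $2\ell$. Its expectation may therefore be computed for independent features. Conditioning on those in $J_1$ and applying Lemma 1 gives

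$$\mathbb E\,\mathbf 1_{\mathcal A_\sigma}\|Df^1\|^2\le117\,\mu\,\mathbb E\|f^1\|_\mu^2\le\frac{117\,\mu}M\langle h,Th\rangle,\qquad T=\mathbb E\big[\|\psi_\omega\|_\mu^2\,\psi_\omega\otimes\psi_\omega\big].$$

We finish with an interpolation, as in [1, Lemma 4]. With $a_1=F\mu^{-\alpha}$ and $a_2=\kappa^2Q^2\mu^{-\gamma}$, we have $T\preceq a_1L$ and $T\preceq a_2I$. Splitting $h$ into its spectral parts below and above $a_2/a_1$ yields

$$\langle h,Th\rangle\le2\langle h,\min(a_1L,a_2)h\rangle\le2a_1^{2-2r}a_2^{2r-1}\langle h,L^{2-2r}h\rangle\le C\mu^{-\bar\alpha}.$$

The last step uses $\langle h,L^{2-2r}h\rangle=\|LL_\lambda^{-1}g\|^2\le R^2$. Substituting the value of $\mu$, and using $s_{\ell-1}(\sigma)\le1/\alpha$, completes the proof. ∎

**Lemma 3 (Sample error).** *For any features with marginal law $\pi$, for $\lambda=\lambda_n$ and $n\ge n_0$,*

$$\mathbb E\,\mathcal E(\widehat f_{\lambda,M})-\mathcal E(f_{\mathcal H})\le C\big(\lambda^{2r}+\mathbb E\|B_M\|^2\big).$$

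*Proof.* Condition on the features. Let $w_\lambda=C_{M,\lambda}^{-1}S_M^*f_{\mathcal H}$, so that $f_{\mathcal H}-S_Mw_\lambda=B_M$. Let $\bar\zeta$ be the average of the vectors $\phi_M(x_i)(y_i-\phi_M(x_i)^\top w_\lambda)$. By (3), $\mathbb E\bar\zeta=\lambda w_\lambda$, and so

$$\widehat w-w_\lambda=\widehat C_{M,\lambda}^{-1}(\bar\zeta-\mathbb E\bar\zeta).$$

On the event $\widehat C_{M,\lambda}\succeq\frac12C_{M,\lambda}$, this gives

$$\|S_M(\widehat w-w_\lambda)\|\le2\,|C_{M,\lambda}^{-1/2}(\bar\zeta-\mathbb E\bar\zeta)|.$$

Almost surely $|y-f_{\mathcal H}(x)|\le b+\kappa^{2r}R$. The quantity $|C_{M,\lambda}^{-1/2}\phi_M(x)|^2$ is at most $\kappa^2/\lambda$ and has mean $\mathcal N_M=\operatorname{Tr}(L_{M,\lambda}^{-1}L_M)$. Hence

$$\mathbb E|C_{M,\lambda}^{-1/2}(\bar\zeta-\mathbb E\bar\zeta)|^2\le\frac2n\Big((b+\kappa^{2r}R)^2\mathcal N_M+\frac{\kappa^2}\lambda\|B_M\|^2\Big).$$

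Apply Lemma 4 to the $n$ independent vectors $C_{M,\lambda}^{-1/2}\phi_M(x_i)$, with $\Gamma=\kappa^2/\lambda\le\kappa^2n^{1/(1+\gamma)}$ and a large enough moment depending on $\gamma$. It shows that the event above fails with probability at most $n^{-2}$ for $n\ge n_0$. Since always $\lambda|\widehat w|^2\le b^2$, this failure contributes at most $C/(\lambda n^2)\le C/n$ to the risk.

It remains to average $\mathcal N_M$ over the features. Let $(e_j)$ be an orthonormal eigenbasis of $L$ and $\varphi(t)=t/(t+\lambda)$. Two applications of Jensen's inequality give

$$\mathbb E\,\mathcal N_M\le\sum_j\mathbb E\,\varphi(\langle e_j,L_Me_j\rangle)\le\sum_j\varphi(\langle e_j,Le_j\rangle)=\mathcal N(\lambda).$$

The lemma follows from (3), $n\lambda\ge1$ and $1/n\le\lambda^{-\gamma}/n=\lambda^{2r}$. ∎

### A.4 Proofs of the main upper bounds

**Proof of Theorems 1 and 2(i).** Combine Lemma 3 with Lemma 2 at $\sigma=0$, and note that $\lambda_n^{1-\bar\alpha}=\lambda_n^{2r}M_n$. Theorem 1 is the case $r=1/2$, $\gamma=\alpha=1$, $\ell=1$. ∎

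**Proof of Theorem 3(i).** Here $\bar\alpha=\alpha$. Let $\ell=\lfloor k/2\rfloor$ and $a=2+2/\alpha$, and choose

$$\sigma=\frac1\alpha\max\Big(0,\,1-\frac a\ell\Big).$$

If $\sigma=0$, the event $\mathcal A_\sigma$ is sure. Otherwise, apply Lemma 4 to the vectors $(L+F^{1/\alpha}M^{-\sigma}I)^{-1/2}\psi_i$, with $\Gamma=M^{1-a/\ell}$. Since $(4\ell)^{2\ell}\le(2k)^k\le M$,

$$\mathbb P(\mathcal A_\sigma^c)\le2M(4\ell)^{2\ell}M^{-a}\le2M^{-2/\alpha}.$$

Also $\lambda^{1-\alpha}/M\le\max(\lambda,M^{-1/\alpha})$. Lemmas 2 and 3 thus bound the expected excess risk by $C(\lambda_n+M^{-s_\ell(\sigma)})$. Finally, by (4),

$$\frac1\alpha-s_\ell(\sigma)\le\frac{a(1-\alpha)^\ell}{\alpha\ell}\le c_+\theta_k .\qquad∎$$

## B Proofs of the Lower Bounds

### B.1 Independence of order at most three

**Proof of Theorem 2(ii).** Let $\pi$ be uniform on $\{0,1\}$, $\psi(x,\omega)=\omega$ and $y=1$. Then $L$ has rank one, with eigenvalue $1/2$. The assumptions hold with $\kappa=b=Q=1$ and $F=R=2$.

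Take $M$ distinct points of $\mathbb F_2^d$, where $d=\lceil\log_2M\rceil$, and let the $\omega_i$ be the values of a uniformly random affine function at these points. Any three distinct points are affinely independent, so the sample is 3-wise independent. With probability at least $2^{-d-1}\ge1/(4M)$ all the features vanish, and the excess risk is then $1$.

For the last claim, take $\omega_1=\dots=\omega_M$. ∎

### B.2 A finite construction

Fix $\alpha\in(0,1)$ and let $\beta=1/(1-\alpha)$. On a cube $\{\pm1\}^d$ with the uniform measure, the coordinate functions are orthonormal.

**Proposition 1.** *There are constants $C_1,\kappa,F\ge1$, depending only on $\alpha$, with the following property. Let $\ell\ge1$ and $p\ge2$ be integers such that*

$$G:=\frac p{C_1\ell\beta^\ell}\ \ge\ C_1\log_2p,\tag{6}$$

*and let $m=2^p$. On a cube of dimension at most $m^2$ there are linear features, indexed by a finite probability space, and a coordinate $x_*$, such that*

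$$|\psi|\le\kappa,\qquad \mathcal F_\infty(\lambda)\le F\lambda^{-\alpha}\ \text{ for all }\lambda>0,\qquad Lx_*=x_* .$$

*Moreover, there are $(2\ell+1)$-wise independent $\omega_1,\dots,\omega_m$ such that, with probability at least $3/4$,*

$$\operatorname{dist}^2\big(x_*,\operatorname{span}(\psi_{\omega_1},\dots,\psi_{\omega_m})\big)\ge2^{G/2}m^{-1/\alpha}.$$

*Proof.* Put $k=2\ell+1$.

**Step 1: parameters.** Let $\Pi_0=1$ and, for $1\le j\le\ell+1$,

$$\Delta_j=2^{\lceil G\beta^j\rceil},\qquad \Pi_j=\prod_{i=1}^j(2\Delta_i),\qquad N_j=m/\Delta_j .$$

Further, let

$$q=2\Pi_\ell,\qquad \Lambda=q^2\Delta_{\ell+1},\qquad \Delta_0=32\Lambda^{4k},\qquad N_0=m\Delta_0 .$$

All these numbers are powers of two.

By (6), $\beta^\ell\le p$, and so $G\ge C_1\ell\log_2\beta$. Also $\Delta_1\ge2^G\ge p^{C_1}$. Summing a geometric series gives $\log_2\Delta_0\le C_\alpha\ell\beta^\ell G=C_\alpha p/C_1$, where $C_\alpha$ depends only on $\alpha$. We can therefore fix $C_1$ so large that

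$$G\ge14\ell,\qquad 4\le\Delta_1<\dots<\Delta_{\ell+1},\qquad \Delta_0\le m^{\alpha(1-\alpha)/2},\qquad me^{-\Delta_1/3}\le\tfrac1{16}.\tag{7}$$

The growth rate $\beta$ is chosen because $\sum_{i=1}^{j-1}\beta^i=(1/\alpha-1)\beta^j-1/\alpha$. This identity gives

$$\Pi_{j-1}\le4^{j-1}2^{-G}\Delta_j^{1/\alpha-1},\qquad 1\le j\le\ell+1.\tag{8}$$

**Step 2: the features.** A feature has several *slots*. Each slot $t$ has its own set of *bins* and an amplitude $\tau_t>0$.

| Slots | Bins per slot | $\tau_t^2$ |
|---|---|---|
| one spare slot, $t=0$ | $N_0$ | $N_0^{1-1/\alpha}$ |
| inner slots $t=1,\dots,\ell$ | $N_t$ | $N_t^{1-1/\alpha}$ |
| $q$ outer slots | $N_{\ell+1}/q$ | $N_{\ell+1}^{1-1/\alpha}/q$ |

The cube has a coordinate $x_a$ for every bin $a$, and one further coordinate $x_*$. By (7), the numbers of bins are integers and the dimension is at most $m^2$.

A parameter $\omega$ consists of a bin $a_t$ and a sign $\epsilon_t$ for every slot. Let $\pi$ be uniform, and set

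$$\psi(x,\omega)=x_*+\sum_t\tau_t\epsilon_tx_{a_t}.$$

The operator $L$ is diagonal in the coordinates. It has eigenvalue $1$ on $x_*$, and eigenvalue $N_j^{-1/\alpha}$ with multiplicity $N_j$ for $0\le j\le\ell+1$. The numbers $1,N_0,\dots,N_{\ell+1}$ are distinct powers of two, so

$$\mathcal F_\infty(\lambda)\le\sum_{N\in\{1,2,4,\dots\}}\min\big(N,\ N^{1-1/\alpha}/\lambda\big)\le F\lambda^{-\alpha}.$$

The last step splits the sum at $N=\lambda^{-\alpha}$.

The amplitudes $\tau_0,\dots,\tau_\ell$ are distinct terms of a convergent geometric series. The squared sum of the outer amplitudes is

$$q(\Delta_{\ell+1}/m)^{1/\alpha-1}\le q(\Delta_{\ell+1}/m)^{1-\alpha}\le\Delta_0m^{\alpha-1}\le1.$$

Hence $|\psi|\le\kappa$, with $\kappa$ depending only on $\alpha$.

We refer to the indices $i\le m$ as *rows*, and write $a_{it},\epsilon_{it}$ for the bins and signs of $\omega_i$. We will construct the sample together with numbers $v_a$, one for each bin, that solve

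$$\sum_t\epsilon_{it}v_{a_{it}}=1\qquad\text{for every row }i.\tag{9}$$

**Step 3: sampling the bins.** Choose all the $a_{it}$ independently and uniformly. Form the bipartite graph joining each row to its inner and outer bins.

Give a bin of inner slot $j$ the weight $\Delta_j$, and an outer bin the weight $\Lambda$. The weight of a path or cycle is the product of the weights of its bins. A cycle is *short* if its weight is at most $W=\Lambda^{2k}$. Let $\mathcal B$ be the set of rows lying on a short cycle.

To bound $\mathbb E|\mathcal B|$, group the bins into $\ell+1$ types: one for each inner slot, and one for all outer slots. Let $n(a)$ be the number of bins in the slot of $a$. A specified cycle is present with probability at most $\prod_an(a)^{-2}$, the product running over its bins. For each type, the sum of $m\,n(a)^{-2}$ over its bins equals the weight of that type.

Consequently, the expected number of cycles with a marked first row and a given sequence of types is at most the weight $w$ of that sequence. For a short cycle, $w\le W^2/w$. The reciprocals of the $\ell+1$ type weights sum to at most $1/2$. Summing over all lengths $h$ and all sequences of types gives

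$$\mathbb E|\mathcal B|\le W^2\sum_{h\ge2}2^{-h}\le\Delta_0/32 .$$

Call the choice of bins *good* if the following hold.

* (a) Each bin of inner slot $j$ contains at most $2\Delta_j$ rows.
* (b) $|\mathcal B|\le\Delta_0$.
* (c) No row of $\mathcal B$ shares its spare bin with another row.

By Chernoff's bound and (7), (a) fails with probability at most $1/16$. By Markov's inequality, (b) fails with probability at most $1/32$. The spare bins are independent of $\mathcal B$, so (c) fails with probability at most $\mathbb E|\mathcal B|\,m/N_0\le1/32$. The choice is thus good with probability at least $7/8$.

If the choice is not good, draw all signs independently and uniformly. From now on, condition on a good choice.

**Step 4: sampling the signs.** Let $I$ be the set of rows outside $\mathcal B$. Draw all signs independently and uniformly, except for the outer signs of the rows in $I$.

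For distinct $i,i'\in I$, write $i\sim_ji'$ if they share their bin in inner slot $j$. Put $z_i^0=1$ for $i\in I$. For $j=1,\dots,\ell$, for the bins $a$ of slot $j$ and for $i\in I$, define

$$v_a=\sum_{i'\in I:\ a_{i'j}=a}\epsilon_{i'j}z_{i'}^{j-1},\qquad z_i^j=z_i^{j-1}-\epsilon_{ij}v_{a_{ij}}=-\sum_{i'\sim_ji}\epsilon_{ij}\epsilon_{i'j}z_{i'}^{j-1}.$$

Thus $z_i^j$ is the residual of equation (9) after $j$ inner slots. Its previous value cancels exactly in the update.

The signs of slot $j$ are independent of $z^{j-1}$. By (a) and induction, for the bins of slot $j$,

$$|z_i^j|\le\Pi_j,\qquad |v_a|\le\Pi_j,\qquad \mathbb E(z_i^j)^2\le\Pi_j,\qquad \mathbb E\sum_av_a^2\le m\Pi_{j-1}.\tag{10}$$

Write $z_i=z_i^\ell$. It is an integer with $|2z_i|\le q$, and $q$ is even. Given the signs drawn so far, and independently for each $i\in I$, draw a vector $(\zeta_{it})_t\in\{\pm1\}^q$ uniformly among those with sum $2z_i$. By symmetry,

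$$\mathbb E[\zeta_{it}\mid z_i]=2z_i/q .\tag{11}$$

Finally, draw an independent uniform sign $\xi_a$ for each outer bin. For outer bins $a$, outer slots $t$ and $i\in I$, set

$$v_a=\xi_a/2,\qquad \epsilon_{it}=\zeta_{it}\,\xi_{a_{it}} .$$

The outer slots then contribute exactly $z_i$ to equation $i$. So (9) holds for all $i\in I$, provided that the spare bins of these rows carry the value zero.

For $i\in\mathcal B$, the inner and outer slots leave a residual of size at most $1+\sum_{j=1}^{\ell}\Pi_j+q/2\le2q$. By (c), we can cancel it with the value of the spare bin of row $i$, without affecting any other row. Give all the other spare bins the value zero. Now (9) holds for every row.

**Step 5: the sample is $k$-wise independent.** The bins are independent and uniform. It therefore suffices to show that, given the bins,

$$\mathbb E\prod_{(i,t)\in S}\epsilon_{it}=0\tag{12}$$

for every nonempty set $S$ of row–slot pairs involving at most $k$ rows.

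A spare sign, or a sign of a row in $\mathcal B$, is independent of all the other signs. The inner signs are mutually independent. We may thus assume that $S$ involves only rows of $I$, no spare slot, and at least one outer slot.

Let $H$ be the graph formed by the edges $(i,a_{it})$ with $(i,t)\in S$ and $t$ outer, and let $J$ be its set of rows. If some bin has odd degree in $H$, averaging over its sign $\xi_a$ proves (12). So assume that all bins of $H$ have even degree. The $\xi_a$ then cancel, and the left side of (12) equals

$$\mathbb E\Big[\prod_{(i,t)\in S,\ t\text{ inner}}\epsilon_{it}\ \prod_{i\in J}\chi_i(z_i)\Big]\tag{13}$$

for certain functions $\chi_i$. By (11), $\chi_i(z)=2z/q$ whenever $i$ has degree one in $H$.

A *descending walk* from $i$ is a sequence $i=i_\ell\sim_\ell i_{\ell-1}\sim_{\ell-1}\dots\sim_1i_0$. Unrolling the recursion gives

$$z_i=(-1)^\ell\sum_{\text{descending walks from }i}\ \prod_{j=1}^\ell\epsilon_{i_j,j}\,\epsilon_{i_{j-1},j}.\tag{14}$$

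The bins of such a walk are distinct, and the product of their weights is at most $q$. Its $\ell+1$ rows are therefore distinct, since a repetition would give a short cycle through a row of $I$.

Let $U_i$ consist of $i$ and all rows on descending walks from $i$. Then $z_i$ depends only on signs of rows in $U_i$. Call $i\in J$ *free* if it has degree one in $H$ and $U_i\cap U_{i'}=\emptyset$ for every other $i'\in J$.

*There are at least two free rows.* For each $i\in J$ such that $U_i$ meets $U_{i'}$ for some other $i'\in J$, add to $H$ one path from $i$ to such a row $i'$. Choose this path within the union of at most two descending walks. It uses only inner bins and has weight at most $q^2\le\Lambda$. Call the enlarged graph $H'$.

A cycle in $H'$ passes through at most $|J|\le k$ outer bins, because all their neighbours lie in $J$. Its inner bins come from at most $k$ added paths. Its weight is therefore at most $\Lambda^{2k}$. But all rows of $H'$ lie in $I$, so no such cycle exists. Thus $H'$ is a forest with at least one edge, and it has at least two leaves.

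The outer bins have degree at least two in $H'$. So do the interior vertices of the added paths, and the rows of $J$ that are not free. Every leaf is therefore a free row, which proves the claim.

The sets $U_i$ of two free rows are disjoint, and $S$ involves at most $2\ell+1$ rows. Hence for some free row $i$, the set $U_i$ contains at most $\ell$ of the rows of $S$.

In (13), expand $\chi_i(z_i)=2z_i/q$ using (14). Each monomial involves $\ell+1$ distinct rows of $U_i$. It therefore contains, to the first power, a sign of a row not involved in $S$. That sign appears in no other factor of (13), because $i$ is free. Every term has mean zero, and (12) follows.

**Step 6: the distance to the span.** Write $t(a)$ for the slot of bin $a$, and define

$$u=x_*-\sum_a\frac{v_a}{\tau_{t(a)}}\,x_a .$$

By (9), $u$ is orthogonal to every sampled feature, while $\langle u,x_*\rangle=1$. The squared distance from $x_*$ to the span is thus at least $1/\|u\|^2$.

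By (10) and (8), inner slot $j$ contributes to $\mathbb E\|u\|^2$ at most

$$m\,\Pi_{j-1}N_j^{1/\alpha-1}\le4^{j-1}2^{-G}m^{1/\alpha}.$$

The outer slots contribute $\frac q4N_{\ell+1}^{1/\alpha}\le m\Pi_\ell N_{\ell+1}^{1/\alpha-1}$, which obeys the same bound with $j=\ell+1$.

By (b), the inequality $4q^22^G\le\Delta_0$, and (7), the spare slot contributes at most

$$4q^2\Delta_0N_0^{1/\alpha-1}\le2^{-G}\Delta_0^{1+1/\alpha}m^{1/\alpha-1}\le2^{-G}m^{1/\alpha}.$$

The coordinate $x_*$ contributes $1\le2^{-G}m^{1/\alpha}$. Altogether,

$$\mathbb E\|u\|^2\le4^{\ell+1}2^{-G}m^{1/\alpha}.$$

Since $G\ge14\ell$, Markov's inequality gives $\|u\|^2\le2^{-G/2}m^{1/\alpha}$ with conditional probability at least $7/8$. Together with Step 3, this proves the proposition. ∎

### B.3 Proof of the main lower bound

**Proof of Theorem 3(ii).** We combine the constructions of Proposition 1 into one problem. Take one *block* for each pair $(\ell,p)$ satisfying (6), and note that $\ell\le p$ for such pairs. Let $X$ be the product of the corresponding cubes, with the uniform measure.

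Put $A=3\alpha/\gamma$ and $\pi_p=2^{-Ap}$. With probability $\pi_p$, draw a feature from block $(\ell,p)$ and multiply it by $\pi_p^{(1/\alpha-1)/2}$. These probabilities sum to less than one. With the remaining probability, use the zero feature. The resulting features are continuous and bounded by $\kappa$.

*The assumptions hold.* The integral operator is block diagonal. On block $(\ell,p)$ it equals $\pi_p^{1/\alpha}$ times the operator of Proposition 1. A feature of that block thus satisfies

$$\|L_\lambda^{-1/2}\psi_\omega\|^2\le\pi_p^{-1}F\big(\lambda\pi_p^{-1/\alpha}\big)^{-\alpha}=F\lambda^{-\alpha}.$$

The contribution of the block to $\mathcal N(\lambda)$ is at most

$$\min\big(4^p,\ \pi_pF\lambda^{-\alpha}\big)\le4^p\big(\pi_pF\lambda^{-\alpha}\big)^{\gamma/\alpha}\le F2^{-p}\lambda^{-\gamma}.$$

Summing over the blocks gives $\mathcal N(\lambda)\le2F\lambda^{-\gamma}$.

Let $y=f_{\mathcal H}(x)$, where

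$$f_{\mathcal H}=\sum_{(\ell,p)}p^{-2}\,\pi_p^{1/(2\alpha)}\,x_*^{\ell,p}.$$

Then $f_{\mathcal H}=L^{1/2}g$ with $\|g\|^2\le\sum_{p\ge2}p^{-3}\le1$, and $|y|\le\kappa$ almost surely.

*The choice of block.* Set $c_-=1/(4C_1(A+1))$. Given $k$ and $M$, choose

$$\ell=\lfloor k/2\rfloor,\qquad p=\Big\lceil\frac{\log_2(8M)}{A+1}\Big\rceil,\qquad m=2^p .$$

The number $G$ in (6) is then at least $4c_-\theta_k\log_2M$. For $C_0$ large we have $2\le p\le\log M$, and the hypothesis $M^{c_-\theta_k}\ge(\log M)^{C_0}$ implies (6).

*The sample.* Assign the $M$ indices independently to the blocks and to the zero feature, with the probabilities above. Give the first $m$ indices assigned to block $(\ell,p)$ the successive elements of an independent copy of the sample from Proposition 1. Draw all other features independently within their blocks. Given the assignment, any $k$ features are independent and have the correct laws within their blocks. The whole sample is therefore $k$-wise independent.

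Since $M\pi_p\le m/8$, with probability at least $7/8$ at most $m$ indices fall in block $(\ell,p)$. Features of the other blocks are orthogonal to this one. Hence, with probability at least $5/8$, the squared distance from $f_{\mathcal H}$ to the span is at least

$$p^{-4}\pi_p^{1/\alpha}\,2^{G/2}m^{-1/\alpha}\ \ge\ p^{-4}\big(2^{A+4}M\big)^{-1/\alpha}M^{2c_-\theta_k}\ \ge\ M^{-1/\alpha+c_-\theta_k}.$$

The last step again uses the hypothesis on $M$, with $C_0$ large. ∎

**Proof of Corollary 1.** Note that $(1-\alpha)^{k_n/2}=1/\log n$.

For the first claim, apply Theorem 3(i) with $k=\lfloor k_n\rfloor$. Then $(2k)^k=n^{o(1)}$ and $\theta_k\log n\to0$. For large $n$ and all $M\ge M_n$,

$$M^{-1/\alpha+c_+\theta_k}\le M_n^{-1/\alpha+c_+\theta_k}\le2n^{-1/(1+\gamma)}.$$

For the second claim, it suffices to take $k=\lfloor(1-\eta)k_n\rfloor$ and $M=\lceil M_n\exp((\log n)^{\eta/2})\rceil$. Then $\theta_k\log M\ge c(\log n)^\eta/\log\log n$ for some $c>0$, so Theorem 3(ii) applies for large $n$. The ratio of its lower bound to $n^{-1/(1+\gamma)}$ is at least

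$$\exp\Big(c_-\theta_k\log M-\tfrac1\alpha(\log n)^{\eta/2}-1\Big),$$

which tends to infinity. ∎

## C Concentration under Limited Independence

**Lemma 4.** *Let $Z_1,\dots,Z_M$ be identically distributed, $2\ell$-wise independent vectors in a separable Hilbert space. Suppose that $\|Z_i\|^2\le\Gamma\le M$ and $\Sigma=\mathbb E\,Z_i\otimes Z_i\preceq I$. Then*

$$\mathbb P\Big(\Big\|\frac1M\sum_iZ_i\otimes Z_i-\Sigma\Big\|>\frac12\Big)\le2\Gamma\Big(\frac{16\ell^2\Gamma}M\Big)^\ell .$$

*Proof.* Let $Y_i=(Z_i\otimes Z_i-\Sigma)/\sqrt{M\Gamma}$ and $Y=\sum_iY_i$. The function $\operatorname{Tr}Y^{2\ell}$ has order $2\ell$, so in bounding its mean we may take the vectors independent. By finite rank projection and Fatou's lemma, we may also take the dimension finite.

For independent symmetric random matrices, [23, Lemma 3.4] states that

$$\mathbb E\operatorname{Tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{Y_i}\Big).$$

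Here $\|Y_i\|\le1$ and $\mathbb EY_i=0$, so $\log\mathbb Ee^{\pm Y_i}\preceq\mathbb EY_i^2\preceq\Sigma/M$. Hence

$$\mathbb E\operatorname{Tr}(\cosh Y-I)\le\operatorname{Tr}(e^\Sigma-I)\le2\operatorname{Tr}\Sigma\le2\Gamma.$$

It follows that $\mathbb E\operatorname{Tr}Y^{2\ell}\le2\Gamma\,(2\ell)!$. Markov's inequality and $(2\ell)!\le(2\ell)^{2\ell}$ finish the proof. ∎

**Proposition 2.** *Fix $\alpha\in(0,1]$ and $a\ge1$. For large $N$, let*

$$\lambda=\tfrac14N^{-1/\alpha},\qquad M=\lceil N(\log N)^a\rceil,\qquad k=\Big\lfloor\frac{\log N}{4a\log\log N}\Big\rfloor .$$

*There are features with $|\psi|\le2$ and $\mathcal F_\infty(\mu)\le2\mu^{-\alpha}$ for all $\mu>0$, and a $k$-wise independent sample for which (2) fails with probability tending to one.*

*Proof.* Use the notation of Section B.2, with two slots of $N$ bins each, $\tau^2=N^{1-1/\alpha}$, and no coordinate $x_*$. Then $\mathcal F_\infty(\mu)=2\tau^2/(N^{-1/\alpha}+\mu)\le2\mu^{-\alpha}$.

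Choose the bins independently and uniformly. Let $\mathcal B$ be the set of rows lying on a cycle with at most $k$ rows. The count in Step 3 gives

$$\mathbb E|\mathcal B|\le2(2M/N)^k\le2\sqrt N.$$

Give the rows of $\mathcal B$ independent uniform signs. For the other rows, set $(\epsilon_{i1},\epsilon_{i2})=\zeta_i(\xi_{a_{i1}},-\xi_{a_{i2}})$, where all the $\zeta_i$ and $\xi_a$ are independent uniform signs.

A nonempty product of signs from at most $k$ rows outside $\mathcal B$ corresponds to a forest. A leaf of this forest contributes a $\zeta_i$ or a $\xi_a$ to the first power, so the product has mean zero. The sample is thus $k$-wise independent.

The function $u=\sum_a\xi_ax_a$ is orthogonal to the features of all rows outside $\mathcal B$. Therefore

$$\langle u,(L_M+\lambda I)u\rangle\le\Big(\frac{4|\mathcal B|}M+\frac12\Big)\tau^2,\qquad \langle u,(L+\lambda I)u\rangle=\frac52\tau^2 .$$

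Since $|\mathcal B|/M\to0$ in probability, (2) fails with probability tending to one. ∎
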